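# How Often Can a Screened Coordinate Return? Breakpoints in Sparse Kullback-Leibler Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe screening discards coordinates of a sparse regression problem for one value of the regularization parameter. We ask how often the discarded set can change as this parameter varies, when the data term is the Kullback-Leibler divergence. For the Lasso, the answer is bounded in terms of the number $n$ of columns alone. Here, with $p$ nonzero counts, the worst case is $\Theta(p^{n-1})$ for fixed $n$ and $\Theta(n^{\lceil p/2\rceil})$ for fixed $p$. The first exponent drops to $n-2$ without the smoothing constant, and the second to $\lfloor p/2\rfloor$ without zero counts. Every finite sequence of nonempty supports can occur. In contrast, a new sequential screening rule shows that returns from a fixed margin are polynomially few, whatever the dictionary and the smoothing constant.

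***Index Terms*—** Safe screening, KL divergence, regularization path.

## 1. INTRODUCTION

Count data $\mathbf y\in\mathbb R_+^m$, such as photon or word counts, are often modelled as Poisson variables whose means combine a few columns of a dictionary $\mathbf A\in\mathbb R_+^{m\times n}$. Penalized maximum likelihood then amounts to the Kullback-Leibler (KL) problem

$$
\mathbf x^\star\in\operatorname*{argmin}_{\mathbf x\in\mathbb R_+^n}\ \sum_{i=1}^m\Big([\mathbf{Ax}]_i-y_i\log([\mathbf{Ax}]_i+\epsilon)\Big)+\lambda\|\mathbf x\|_1, \tag{1}
$$

where $\lambda>0$ and $\epsilon\ge0$ is a smoothing constant.

Dantas, Soubies and Févotte [1, 2] brought safe screening [3] to problem (1), using the fact that zero counts fix the corresponding dual coordinates. Their tests certify that $x_j^\star=0$ for a given $\lambda$. Since $\lambda$ has to be tuned, it is natural to ask how often such a verdict can be overturned as $\lambda$ varies.

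For the Lasso, each sign pattern occupies a single interval of parameters. Mairal and Yu [4] showed that the worst path has $(3^n+1)/2$ segments, however many observations there are. Exponentially long paths also exist for support vector machines [5]. Both results rely on piecewise linearity. For other losses there are path-following methods [6], and approximate paths whose size grows with the logarithmic range of $\lambda$ [7]. We know of no earlier count of the support changes of (1).

In this paper, we determine the worst-case order of this count (Table 1). The smoothing constant is worth exactly one extra column, and the zero counts together are worth exactly one extra row.

| Regime | Setting | Worst case |
|---|---|---|
| $n$ fixed, $p\to\infty$ | $\epsilon=0$, $n\ge3$ | $\Theta(p^{n-2})$ |
| | $\epsilon>0$, $n\ge2$ | $\Theta(p^{n-1})$ |
| $p$ fixed, $n\to\infty$ | no zero count, $p\ge2$ | $\Theta(n^{\lfloor p/2\rfloor})$ |
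| | some zero count | $\Theta(n^{\lceil p/2\rceil})$ |

*Table 1: Number of breakpoints with $n$ columns and $p$ nonzero counts.*

Section 2 proves the upper bounds, with no general position assumption, and Section 3 matches them. Section 4 shows what can still be screened from one value of $\lambda$ to another.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $N=\|\mathbf y\|_1$. The $p\ge1$ nonzero counts come first, and $\mathbf y_+$ and $\mathbf B$ are the first $p$ rows of $\mathbf y$ and $\mathbf A$. The columns of $\mathbf A$ and $\mathbf B$ are $\mathbf a_j$ and $\mathbf b_j$, a subscript $J$ selects columns, and $s_j=\|\mathbf a_j\|_1$. The product $\odot$ and divisions of vectors are entry-wise. When $\epsilon=0$, we assume that no row of $\mathbf B$ vanishes, so that (1) has a finite value.

## 2. BREAKPOINTS OF THE KL-$\ell_1$ PROBLEM

### 2.1. The Preserved Set

A vector $\mathbf x\ge\mathbf 0$ solves (1) if and only if $\mathbf z=\mathbf{Bx}+\epsilon$ is positive and $\mathbf v=\mathbf y_+/\mathbf z$ satisfies

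$$
h_j:=s_j+\lambda-\mathbf b_j^{\mathsf T}\mathbf v\ge0,\qquad x_jh_j=0\qquad(j\in[n]). \tag{2}
$$

The dual solution of [1] is $\theta_i^\star=(v_i-1)/\lambda$ for $i\le p$ and $\theta_i^\star=-1/\lambda$ for $i>p$. Thus $h_j=\lambda(1-\mathbf a_j^{\mathsf T}\boldsymbol\theta^\star)$.

**Lemma 1.** *Every solution satisfies $(\mathbf s+\lambda\mathbf 1)^{\mathsf T}\mathbf x^\star\le N$. The vectors $\mathbf z,\mathbf v,\mathbf h$ are unique and continuous in $(\mathbf A,\lambda)$. So is $\mathbf x^\star$ where $\mathbf B$ has full column rank.*

*Proof.* The objective is coercive and its logarithmic part is strictly convex in $\mathbf z$, so solutions exist and share the same $\mathbf z$. By (2), $(\mathbf s+\lambda\mathbf 1)^{\mathsf T}\mathbf x^\star=\mathbf v^{\mathsf T}\mathbf B\mathbf x^\star\le N$. Also $\epsilon v_i\le y_i$ and $a_{ij}v_i\le s_j+\lambda$. Hence $(\mathbf x^\star,\mathbf v)$ stays bounded along a convergent sequence of problems. Its limit points satisfy (2), and uniqueness gives continuity. □

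We call $j$ *screenable* at $\lambda$ if $h_j>0$. These are exactly the coordinates that the test of [1] removes once the safe sphere is small enough. The others form the *preserved set*

$$
\mathcal E(\lambda)=\{j:\ \mathbf a_j^{\mathsf T}\boldsymbol\theta^\star=1\}.
$$

A *breakpoint* is a value $\lambda>0$ at which $\mathcal E$ is not locally constant, and $K$ denotes the number of breakpoints. We set

$$
L=\begin{cases}n-1&\text{if }\epsilon>0,\\ n-2&\text{if }\epsilon=0,\end{cases}
\qquad
\bar m=\begin{cases}p+1&\text{if }m>p,\\ p&\text{if }m=p,\end{cases}
$$

and assume $L\ge1$ and $\bar m\ge2$.

### 2.2. Upper Bounds

Let $\mathbf B_J$ have full column rank, and consider

$$
\mathbf v\odot(\mathbf B_J\mathbf x+\epsilon)=\mathbf y_+,\qquad \mathbf B_J^{\mathsf T}\mathbf v=\mathbf s_J+\lambda\mathbf 1, \tag{3}
$$

with no sign constraint on $\mathbf x$. At a solution with $\mathbf v>\mathbf 0$, the Jacobian in $(\mathbf x,\mathbf v)$ is invertible, because eliminating $\mathbf v$ leaves $\mathbf B_J^{\mathsf T}\mathrm{Diag}(\mathbf v^2/\mathbf y_+)\mathbf B_J\succ0$. The nearby complex solutions therefore form an analytic *branch* $(\mathbf x^J(\lambda),\mathbf v^J(\lambda))$. Let $h_j^J(\lambda)$ be the value of $h_j$ along it.

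For $j\notin J$, let $\Sigma(J,j)$ be the system in $(\mathbf x,\mathbf v,\lambda)$ formed by (3) and $\mathbf b_j^{\mathsf T}\mathbf v=s_j+\lambda$. An isolated zero of $h_j^J$, or of $x_j^{J\cup\{j\}}$, gives an isolated complex solution of $\Sigma(J,j)$. We count these as is done for central curves in linear programming [8, 9].

**Lemma 2.** *The system $\Sigma(J,j)$ has at most $\binom p{|J|}$ isolated complex solutions. If $\epsilon=0$, at most $\binom p{|J|-1}$ of them have $\mathbf 1^{\mathsf T}\mathbf x\ne0$.*

*Proof.* Consider a square system in two groups of unknowns, the first of size $k$. Suppose that $p$ equations are affine in each group separately, and that the others are affine equations in the second group only. The multihomogeneous Bézout theorem [10] bounds the number of isolated solutions by $\binom pk$. The groups $\mathbf x$ and $(\mathbf v,\lambda)$ give the first claim.

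If $\epsilon=0$, put $\tau=\mathbf 1^{\mathsf T}\mathbf x$, $\boldsymbol\xi=\mathbf x/\tau$, $\mathbf w=\tau\mathbf v$ and $\mu=\tau\lambda$. This change of variables is invertible where $\tau\neq0$. The system becomes

$$
\mathbf w\odot\mathbf B_J\boldsymbol\xi=\mathbf y_+,\qquad \mathbf b_k^{\mathsf T}\mathbf w=\tau s_k+\mu\quad(k\in J\cup\{j\}).
$$

Since $\boldsymbol\xi$ has $|J|-1$ free coordinates, the groups $\boldsymbol\xi$ and $(\mathbf w,\tau,\mu)$ give the second claim. □

**Theorem 1.** *Every instance of (1) satisfies*

$$
K\le n\binom{p+n-1}{L}\qquad\text{and}\qquad K\le C_p\,n^{\lfloor\bar m/2\rfloor},
$$

*where $C_p$ depends only on $p$.*

*Proof.* Let $\lambda_0$ be a breakpoint.

*First bound.* Take a solution at $\lambda_0$ with minimal support $J$. If $\mathbf B_J$ had a kernel, moving along it would shrink the support while preserving (2). So $\mathbf B_J$ has full column rank and $\mathbf x^J(\lambda_0)>\mathbf 0$.

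If each $h_j^J$ were positive at $\lambda_0$ or identically zero near it, the branch would stay optimal and $\mathcal E$ would be locally constant. Hence $\lambda_0$ is an isolated zero of some $h_j^J$ with $j\notin J$. There are $n\binom{n-1}k$ pairs $(J,j)$ with $|J|=k$. By Lemma 2, $K$ is at most $n\sum_k\binom{n-1}k\binom pk$ if $\epsilon>0$, and at most $n\sum_k\binom{n-1}k\binom p{k-1}$ if $\epsilon=0$. Vandermonde's identity concludes.

*Second bound.* Summing the rows with zero count changes neither $\mathbf B$ nor $\mathbf s$, so we may take $m=\bar m$. Triangulate the boundary of $\mathrm{conv}(\mathbf 0,\mathbf a_1,\dots,\mathbf a_n)$ by pulling its vertices, and label each nonzero vertex by one column equal to it. By the upper bound theorem [11], there are $O(n^{\lfloor\bar m/2\rfloor})$ simplices.

The set $S=\mathcal E(\lambda_0)$ is nonempty by continuity of $\mathbf h$. It indexes the columns on the face $\{\mathbf a^{\mathsf T}\boldsymbol\theta^\star=1\}$. Choose a simplex $J$ of full dimension in this face whose cone contains $\mathbf A\mathbf x^\star$. Then some solution is supported in $J$, the matrix $\mathbf A_J$ has full column rank, and each $\mathbf a_j$ with $j\in S$ is an affine combination of its columns.

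Suppose that $\mathbf B_J\mathbf w=\mathbf 0$ for some $\mathbf w\neq\mathbf 0$. Then $\mathbf A_J\mathbf w$ has exactly one nonzero entry, so $\mathbf s_J^{\mathsf T}\mathbf w\ne0$. The equation $(\mathbf s_J+\lambda_0\mathbf 1)^{\mathsf T}\mathbf w=\mathbf v^{\mathsf T}\mathbf B_J\mathbf w=0$ leaves at most one value of $\lambda_0$ for this $J$.

Otherwise, the branch of $J$ is defined near $\lambda_0$, with $h_j^J\equiv0$ on $S$ and $h_j^J>0$ off $S$. Since $\lambda_0$ is a breakpoint, it must be an isolated zero of some $x_j^J$. By Lemma 2, each simplex thus accounts for at most $p2^p$ breakpoints. □

## 3. PROPOSED CONSTRUCTIONS

In this section, all nonzero counts equal $1$ and $\epsilon\in[0,1)$ is arbitrary. Unused rows with zero count are filled with zeros.

### 3.1. Many Counts

When $\mathbf B$ has full column rank, we say that a coordinate *alternates $M$ times* if it is alternately screenable and positive at some $\lambda_0<\dots<\lambda_M$. Both properties are open in $\lambda$, so this implies $K\ge M$.

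As in [4], we add one column at a time. Here the new column is a near copy of the last one, and a few rows decide which copy is used according to their total coefficient.

Let $\rho=\epsilon$ if $\epsilon>0$, and $\rho=x_1^\star$ if $\epsilon=0$. A row of $\mathbf B$ is *spare* if it equals $\mathbf 0$ in the first case, or $(1,0,\dots,0)$ in the second. Thus $z_i=\rho$ on spare rows.

**Lemma 3.** *Suppose that $\mathbf B$ has full column rank and at least $q+1\ge2$ spare rows, with $n\ge2$ if $\epsilon=0$. Suppose that coordinate $n$ alternates $M\ge1$ times. Then one can modify $q+1$ spare rows and append a column so that coordinate $n+1$ alternates $qM$ times. Full column rank and the other spare rows are preserved.*

*Proof.* The ratio $r=x_n^\star/\rho$ is continuous in $\lambda$. Let $q\tau$ be its smallest positive value at the $M+1$ alternation points. The intermediate value theorem gives $\mu_0<\dots<\mu_{qM}$ and integers $k_l\in\{0,\dots,q\}$ with

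$$
r(\mu_l)=k_l\tau,\qquad |k_l-k_{l-1}|=1,
$$

such that $n$ is screenable at $\mu_l$ whenever $k_l=0$. The polynomial

$$
Q(t)=t\prod_{k=1}^{q-1}\big((k+\tfrac12)\tau-t\big)
$$

has sign $(-1)^{k-1}$ at $k\tau$ for $1\le k\le q$.

*Modifying the rows.* Label the chosen spare rows $i=1,\dots,q+1$ and set $a_{in}=\eta i$, so that $z_i=\rho+\eta i\,x_n^\star$. By Lemma 1, we can fix $\eta>0$ so small that, at each $\mu_l$:

- $\rho>0$;
- $n$ is screenable if $k_l=0$;
- $r>0$ and $Q(r)$ has sign $(-1)^{k_l-1}$ if $k_l>0$.

We also require that replacing these $q+1$ rows by their average leave a matrix $\bar{\mathbf B}$ of full column rank, as it does for $\eta=0$.

Since $\deg Q=q$, partial fractions give $\boldsymbol\gamma\neq\mathbf 0$ with

$$
\sum_{i=1}^{q+1}\frac{\gamma_i}{1+\eta it}=\frac{Q(t)}{\prod_{i=1}^{q+1}(1+\eta it)}. \tag{4}
$$

Taking $t=0$ shows that $\sum_i\gamma_i=0$. Extend $\boldsymbol\gamma$ by zeros to the other rows. By (4), $\boldsymbol\gamma^{\mathsf T}\mathbf v$ has the sign of $Q(r)$ at each $\mu_l$.

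*Appending the column.* Let $\mathbf a_{n+1}=\mathbf a_n+\kappa\boldsymbol\gamma$, which is non-negative for small $\kappa>0$. The column rank is full, because $\boldsymbol\gamma=\mathbf{Bw}$ would imply $\bar{\mathbf B}\mathbf w=\mathbf 0$. Since $s_{n+1}=s_n$,

$$
h_n-h_{n+1}=\kappa\,\boldsymbol\gamma^{\mathsf T}\mathbf v .
$$

Let $\kappa\to0$. By Lemma 1, $\mathbf z$ and $\mathbf v$ tend to their values before the column was added. As $\mathbf x^\star$ is bounded and $\mathbf B$ has full column rank, $x_n^\star+x_{n+1}^\star$ tends to the former $x_n^\star$. For small $\kappa$, the following therefore holds at each $\mu_l$:

- If $k_l=0$, then $h_{n+1}>0$ by continuity.
- If $k_l>0$ is even, then $h_{n+1}>h_n\ge0$.
- If $k_l$ is odd, then $h_n>h_{n+1}\ge0$, so $x_n^\star=0$ and $x_{n+1}^\star>0$.

The parity of $k_l$ alternates, which completes the proof. □

**Theorem 2.** *Let $q=\lfloor(p-1)/L\rfloor-1\ge1$. There is an instance with $n$ columns and $p$ nonzero counts in which a single coordinate alternates $q^L$ times.*

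*Proof.* If $\epsilon>0$, start from one column, with the row $(1)$ and $p-1$ spare rows. Coordinate $1$ is positive for $\lambda<1/\epsilon-1$ and screenable beyond.

If $\epsilon=0$, start from two columns, with the row $(\frac12,\frac12)$ and $p-1$ spare rows. On the branch $J=\{1\}$, we find $x_1=p/(p-\frac12+\lambda)$ and $h_2=(1-\frac1p)(\lambda-\frac12)$. So coordinate $2$ is positive for $\lambda<\frac12$ and screenable beyond.

In both cases, apply Lemma 3 $L$ times, using $L(q+1)\le p-1$ spare rows. □

**Remark 1.** *Theorems 1 and 2 give the first half of Table 1. They remain comparable when $n$ grows. Indeed $p+n-1\le5qL$, so the largest $K$ lies between $q^L$ and $n(5eq)^L$.*

### 3.2. Many Columns

We use a theorem of Amenta and Ziegler [12], reproved by Shewchuk [13]. For fixed $m\ge2$, some $m$-dimensional polytope with at most $n$ vertices has a planar section, through an interior point, with $\Omega(n^{\lfloor m/2\rfloor})$ edges. Related polytopes underlie the lower bound of [5].

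**Theorem 3.** *For fixed $p$ and $\bar m\in\{p,p+1\}$, there are instances with $K=\Omega(n^{\lfloor\bar m/2\rfloor})$.*

*Proof.* Take $m=\bar m$. A small generic motion of the plane does not reduce the number of edges, and makes each edge cross the relative interior of its own facet. Following [14], project along a generic direction of the plane, oriented so that at least half of these facets are lower facets.

Repeating vertices if necessary, we obtain points $\mathbf c_1,\dots,\mathbf c_n\in\mathbb R^{m-1}$, heights $\eta_j$, a line $\ell$, and $\Omega(n^{\lfloor m/2\rfloor})$ distinct sets $\sigma\subseteq[n]$ such that:

- $\ell$ meets the interior of $\mathrm{conv}(\mathbf c_j:j\in\sigma)$;
- some affine function $f_\sigma$ satisfies $f_\sigma(\mathbf c_j)\le\eta_j$, with equality exactly for $j\in\sigma$.

If $m=p$, set

$$
\boldsymbol\theta^\circ=(2,1,\dots,1),\qquad \mathbf w(t)=\mathbf 1/(\mathbf 1+t\boldsymbol\theta^\circ)-\epsilon .
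$$

If $m=p+1$, fix $\lambda_0>0$ with $\omega:=1/(1+\lambda_0)-\epsilon>0$, and set

$$
\boldsymbol\theta^\circ=(1,\dots,1,-1/\lambda_0),\qquad \mathbf w(t)=(\omega,\dots,\omega,t).
$$

In both cases, for small $t>0$, we have $\mathbf w(t)>\mathbf 0$ and $\mathbf w(t)^{\mathsf T}\boldsymbol\theta^\circ>0$. Moreover, $\mathbf w(t)$ stays in a two-dimensional subspace and its direction is not constant. The rays through these vectors therefore meet $H=\{\mathbf a:\mathbf a^{\mathsf T}\boldsymbol\theta^\circ=1\}$ in a nontrivial segment of positive vectors.

Identify $\mathbb R^{m-1}$ affinely with $H$ so that all $\mathbf c_j$ are positive and $\ell\cap\mathrm{conv}(\mathbf c_1,\dots,\mathbf c_n)$ lies in this segment. For each $\sigma$, some $\mathbf w(t_\sigma)$ is then interior to $\mathrm{cone}(\mathbf c_j:j\in\sigma)$. Write $f_\sigma(\mathbf a)=\mathbf a^{\mathsf T}\boldsymbol\phi_\sigma$ on $H$, and define, for small $\kappa>0$,

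$$
\mathbf a_j=\frac{\mathbf c_j}{1+\kappa\eta_j},\qquad \boldsymbol\theta^\sigma=\boldsymbol\theta^\circ+\kappa\boldsymbol\phi_\sigma .
$$

Then $\mathbf a_j^{\mathsf T}\boldsymbol\theta^\sigma\le1$, with equality exactly for $j\in\sigma$.

Let $\lambda_\sigma=t_\sigma$ if $m=p$, and $\lambda_\sigma=-1/\theta_m^\sigma$ otherwise. Form $\mathbf w^\sigma$ by replacing the first $p$ entries of $\mathbf w(t_\sigma)$ with $1/(1+\lambda_\sigma\theta_i^\sigma)-\epsilon$. As $\kappa\to0$, we have $\mathbf w^\sigma\to\mathbf w(t_\sigma)$. So for small $\kappa$ and every $\sigma$, $\mathbf w^\sigma=\mathbf{Ax}$ with $\mathbf x\ge\mathbf 0$ supported in $\sigma$.

This $\mathbf x$ satisfies (2) at $\lambda_\sigma$ with dual point $\boldsymbol\theta^\sigma$. Hence $\mathcal E(\lambda_\sigma)=\sigma$. Since $\mathcal E$ takes at most $2K+1$ values, the result follows. □

### 3.3. Prescribed Solutions

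When solutions are unique, their $\ell_1$-norm strictly decreases whenever they change with increasing $\lambda$. On a finite grid, this is the only constraint.

**Proposition 1.** *Let $\epsilon\in(0,1)$, and let $\mathbf x^1,\dots,\mathbf x^T\in\mathbb R_+^n$ have $\ell_1$-norms $t_1>\dots>t_T>0$. There are an instance with $m=p=T+n$ and parameters $0<\lambda_1<\dots<\lambda_T$ such that $\mathbf x^k$ is the unique solution at $\lambda_k$, and $\mathcal E(\lambda_k)$ is its support.*

*Proof.* The functions $\alpha\mapsto1-1/(\alpha t_k+\epsilon)$ have distinct poles, so they are linearly independent on any interval. Choose $\alpha_1,\dots,\alpha_T\in(0,(1-\epsilon)/t_1)$ making the matrix $W_{ki}=1-1/(\alpha_it_k+\epsilon)$ invertible.

Let $\mathbf A$ consist of the rows $\alpha_i\mathbf 1+\mathbf d_i$, with $\mathbf d_i\in\mathbf 1^\perp$, followed by $\eta$ times the identity matrix. Let $\mathbf G_k$ be the gradient of the data term at $\mathbf x^k$. Let $\boldsymbol\chi_k$ be the indicator vector of the zero entries of $\mathbf x^k$, and $\Pi$ the orthogonal projector onto $\mathbf 1^\perp$. The equations

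$$
\Pi(\mathbf G_k-\eta\boldsymbol\chi_k)=\mathbf 0\qquad(k\in[T])
$$

hold at $(\mathbf d,\eta)=(\mathbf 0,0)$. Their derivative in $\mathbf d$ at this point is $\mathbf W\otimes\mathrm{Id}$. The implicit function theorem gives solutions $\mathbf d(\eta)\to\mathbf 0$.

Write $\mathbf G_k+\lambda_k\mathbf 1=\eta\boldsymbol\chi_k$. As $\eta\to0$, $\lambda_k$ tends to $-\sum_i\alpha_iW_{ki}$, which is positive and strictly increasing in $k$. For small $\eta>0$, $\mathbf A$ is non-negative with full column rank, and (2) holds with $\mathbf h=\eta\boldsymbol\chi_k$. □

## 4. SCREENING ALONG THE PATH

### 4.1. A Toy Example

Take $\mathbf A=\begin{pmatrix}1&3\\3&2\end{pmatrix}$, $\mathbf y=(6,20)$ and $\epsilon=1$. On the branch $\mathbf x=(t,0)$,

$$
\lambda=\frac6{t+1}+\frac{60}{3t+1}-4,\qquad h_2=\frac{3(t-1)(t-3)}{(t+1)(3t+1)} .
$$

For $\lambda\in(0,\frac72)\cup(14,62)$, the support is $\{1\}$ and coordinate $2$ is screenable. Yet $\mathbf x^\star=(\frac{13}7,\frac1{21})$ at $\lambda=7$. Unlike for the Lasso, equal supports at both ends of an interval do not justify screening inside it.

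### 4.2. A Sequential Rule

A verdict can be carried to other parameters if it holds with a margin. We measure this margin through

$$
g_j(\lambda)=\frac{\mathbf b_j^{\mathsf T}\mathbf v}{s_j+\lambda}\in[0,1],
$$

which is the multiplicative update factor of coordinate $j$ at the optimum. For $i\le p$, define

$$
\beta_i=\max\Big(\frac\epsilon{y_i},\ \max_j\frac{a_{ij}}{s_j+\lambda}\Big),\qquad 
c_{i0}=\frac{\epsilon}{y_i\beta_i},\qquad c_{ij}=\frac{a_{ij}}{(s_j+\lambda)\beta_i}.
$$

Comparing each row with such an envelope is in the spirit of the max central path of [15]. The following distance is computed from the data alone:

$$
d(\lambda,\lambda')=\sum_{i=1}^p\sum_{j=0}^n y_i\left|\log\frac{c_{ij}(\lambda')+y_i/N}{c_{ij}(\lambda)+y_i/N}\right|. \tag{5}
$$

**Theorem 4.** *Suppose that all nonzero counts are at least $1$. Then $|g_j(\lambda)-g_j(\lambda')|\le\sqrt{8d(\lambda,\lambda')}$. In particular,*

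$$
g_j(\lambda)+\sqrt{8d(\lambda,\lambda')}<1\quad\Longrightarrow\quad x_j^\star(\lambda')=0. \tag{6}
$$

*Moreover, every increasing sequence $(\lambda_k)$ satisfies*

$$
\sum_k d(\lambda_k,\lambda_{k+1})\le2(n+1)N\log(1+p). \tag{7}
$$

*Proof.* Put $u_j=(s_j+\lambda)x_j^\star$ and $w_i=\beta_iv_i$. Lemma 1 and (2) give

$$
u_j\le N,\qquad 0<w_i\le1,\qquad g_j=\sum_ic_{ij}w_i,\qquad \frac{y_i}{w_i}=y_ic_{i0}+\sum_{j\ge1}c_{ij}u_j. \tag{8}
$$

Use primes for values at $\lambda'$, and let $\Delta_{ij}=c'_{ij}-c_{ij}$. By (2), $(\mathbf u-\mathbf u')^{\mathsf T}(\mathbf g-\mathbf g')\ge0$. Expanding $\sum_i(w_i-w_i')(y_i/w_i'-y_i/w_i)$ with (8) therefore yields

$$
\sum_iy_i\frac{(w_i-w_i')^2}{w_iw_i'}\le\sum_iy_i(w_i-w_i')\Delta_{i0}+\sum_{i}\sum_{j\ge1}\Delta_{ij}(w_iu_j'-w_i'u_j). \tag{9}
$$

Let $R\ge1$ be the largest of the ratios $w_i/w_i'$ and $w_i'/w_i$. The $(i,j)$ term of (5) satisfies

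$$
d_{ij}\ge\frac{y_i|\Delta_{ij}|}{\max(c_{ij},c'_{ij})+y_i/N}\ge\frac{y_i|\Delta_{ij}|}2 .
$$

So the $(i,0)$ term on the right of (9) is at most $2d_{i0}$. For $j\ge1$, (8) gives $w_i'u_j'(c_{ij}'+y_i/N)\le2y_i$. If $\Delta_{ij}\ge0$, the $(i,j)$ term is thus at most $R\Delta_{ij}w_i'u_j'\le2Rd_{ij}$. The case $\Delta_{ij}<0$ is symmetric.

Since $y_i\ge1$, (9) implies $(R-1)^2/R\le2Rd$, that is, $1-1/R\le\sqrt{2d}$. Consequently,

$$
g_j-g_j'=\sum_ic_{ij}(w_i-w_i')-\sum_i\Delta_{ij}w_i'\le\sqrt{2d}+2d .
$$

This is at most $\sqrt{8d}$ if $2d\le1$, and the claimed bound is trivial otherwise. Exchanging $\lambda$ and $\lambda'$ proves the first claim.

Finally, each $c_{ij}$ is a minimum of monotone functions of $\lambda$, so it is unimodal with values in $[0,1]$. The total variation of $\log(c_{ij}+y_i/N)$ is therefore at most $2\log(1+N/y_i)$. Jensen's inequality gives $\sum_iy_i\log(1+N/y_i)\le N\log(1+p)$, and (7) follows. □

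**Remark 2.** *By Theorem 4, a coordinate passes between $g_j=1$ and $g_j\le1-\delta$ at most*

$$
16(n+1)N\log(1+p)/\delta^2
$$

*times on $(0,\infty)$. By (7), this half-line also splits into $O(nN\log(1+p)/\delta^2)$ intervals on which $d<\delta^2/32$. With one solution per interval, rule (6) discards, at every $\lambda'$, every coordinate with $g_j(\lambda')\le1-\delta$. Unlike the grid sizes in [4, 7], this count involves no range of parameters, although the value of $\lambda$ above which $\mathbf x^\star=\mathbf 0$ grows like $1/\epsilon$ [1].*

## 5. CONCLUSION

We have determined the worst-case order of the number of changes of the preserved set in sparse KL regression, both for a fixed number of columns and for a fixed number of nonzero counts. The worst cases need only binary counts. They use nearly collinear columns and small margins, and Theorem 4 shows that small margins are unavoidable once returns are numerous. The leading constants in Table 1, and the sharpness of the bound in Remark 2, remain open.
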